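# A Short Proof of the Consistency of Canonical Correlation Analysis Based on Rényi's Pseudodistances

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rényi's Pseudodistance Canonical Correlation Analysis (RPCCA) estimates canonical vectors by maximizing a dependence measure built from kernel density estimators. We give a short, self-contained proof of the consistency theorem of Jaenada, Miranda, Pardo and Zografos for the first pair of vectors. After the vectors are rounded to a finite net, one elementary exponential bound controls both the density estimators and the averages that contain them. For every tuning parameter $\tau>0$, we obtain almost sure convergence to the set of maximizers, without the original trimming condition. We assume finite second moments, uniformly equicontinuous densities of the projections, a kernel of bounded variation, and bandwidths with $h\to0$ and $nh^k/\ln n\to\infty$ in dimension $k$. The case $\tau=0$ is also covered when the kernel is non-negative and bounded away from zero near the origin.

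**Keywords:** canonical correlation analysis; Rényi's pseudodistances; kernel density estimation; consistency

## 1. Introduction

Canonical Correlation Analysis (CCA), due to Hotelling [1], describes the association between two random vectors $X$ and $Y$ through their most correlated linear combinations $U=a^TX$ and $V=b^TY$. Since correlation can miss non-linear dependence, Yin [2] proposed maximizing the Kullback–Leibler divergence between the joint density of $(U,V)$ and the product of its marginals. This procedure is called Informational Canonical Correlation Analysis (ICCA). Iaci et al. [3] extended it to several sets of variables, Iaci and Sriram [4] used density power divergences, and Mandal and Cichocki [5] used alpha-beta divergences. Consistency results for procedures of this kind go back to [2–4].

Jaenada et al. [6] introduced RPCCA, which uses Rényi's pseudodistance (RP) [7,8]. Their main theorem ([6], Proposition 3) states that the estimated canonical vectors converge in probability to the true ones. Their proof, the only one we know, has three ingredients:

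1. Convergence of the density estimators, uniformly over all points and directions. This is stated without proof ([6], Lemma 1) and attributed to Rüschendorf [9].
2. A trimming argument that compares the estimation error with a vanishing density threshold.
3. The law of large numbers at a subsequential limit of the estimators. This limit depends on the sample, so a uniform law is in fact required.

In the proof given here, the first and third ingredients are replaced by a single application of one bound for finitely many averages, which we prove in a few lines. The second ingredient disappears: for $\tau>0$, logarithms are taken only of four averages, and their limits are positive. We quote only basic facts such as the strong law of large numbers, the Borel–Cantelli lemma and dominated convergence.

The individual tools are classical. Uniform consistency of kernel estimators of one fixed density was studied by, among others, Schuster [10] and Bertrand-Retali [11]. Einmahl and Mason [12] treated it under the bandwidth condition used here, by means of entropy bounds and Talagrand's inequality; see [13] for a survey. Discretization followed by an exponential inequality is a standard device in this literature. Our Lemma 1 is Bernstein's argument, our treatment of the kernel is a form of bracketing, and the passage to maximizers is the usual one for M-estimators; see [14] (Chapters 5 and 19). Our contribution is to arrange these tools so that one rounding proves the whole theorem.

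Section 2 fixes the notation and the assumptions, and Section 3 contains the complete proof. Section 4, a supplement not needed for the theorem, treats $\tau=0$. Section 5 concludes.

## 2. Rényi's Pseudodistance Canonical Correlation Analysis

Let $Z_1,Z_2,\ldots$ be i.i.d. copies of $Z=(X,Y)\in\mathbb R^q\times\mathbb R^p$, where $X$ and $Y$ have finite, positive definite covariance matrices $\Sigma_X$ and $\Sigma_Y$. We write $|\cdot|$ for the Euclidean norm, and
$$Pg=E[g(Z)],\qquad P_ng=\frac1n\sum_{i=1}^ng(Z_i).$$
The canonical vectors $\theta=(a,b)$ range over the compact set
$$\Theta=\{(a,b):a^T\Sigma_Xa=b^T\Sigma_Yb=1\}.$$
The set $\widehat\Theta_n$ is defined in the same way with the sample covariance matrices.

For $z=(x,y)$, consider the three projections
$$\pi^U_\theta z=a^Tx,\qquad \pi^V_\theta z=b^Ty,\qquad \pi^{UV}_\theta z=(a^Tx,b^Ty),$$
of dimensions $k=1,1,2$. *A statement without a superscript refers to each of the three.* Note that $|\pi_\theta z-\pi_{\theta'}z|\le|\theta-\theta'|\,|z|$. For $a,b\ne0$, let $f_\theta$ be the density of $\pi_\theta Z$.

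Each projection has its own non-random bandwidth $h=h_n>0$. For an integrable function $L$ on $\mathbb R^k$, put
$$L_{\theta,w}(z)=\frac1{h^k}L\Big(\frac{w-\pi_\theta z}{h}\Big),\qquad\text{so that}\qquad PL_{\theta,w}=\int L(t)f_\theta(w-ht)\,dt.\tag{1}$$
Given a kernel $K$ on $\mathbb R$, let $G(t)=\prod_{j=1}^kK(t_j)$. The kernel estimator of $f_\theta$ is $\widehat f_\theta(w)=P_nG_{\theta,w}$.

Write $\varphi_\theta(z)=f_\theta(\pi_\theta z)$ and $\widehat\varphi_\theta(z)=\widehat f_\theta(\pi_\theta z)$. For $\tau>0$, define
$$g^1_\theta=(\varphi^U_\theta)^\tau,\qquad g^2_\theta=(\varphi^V_\theta)^\tau,\qquad g^3_\theta=g^1_\theta g^2_\theta,\qquad g^4_\theta=(\varphi^{UV}_\theta)^\tau.$$
The RP between the product of the marginals and the joint density is
$$d_\tau(\theta)=\frac{\ln Pg^1_\theta+\ln Pg^2_\theta}{\tau+1}-\frac{\ln Pg^3_\theta}{\tau}+\frac{\ln Pg^4_\theta}{\tau(\tau+1)}.\tag{2}$$
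Replacing $\varphi$ by $\widehat\varphi$ defines $\widehat g^{\,1}_\theta,\ldots,\widehat g^{\,4}_\theta$. The estimator $\widehat d^{\,n}_\tau$ of [6] is (2) with each $Pg_\theta$ replaced by $P_n\widehat g_\theta$. If $K$ takes negative values, $t^\tau$ may be extended to $t<0$ in any continuous way.

We make the following assumptions.

**(A1)** The densities $f_\theta$, $\theta\in\Theta$, exist and are uniformly equicontinuous on $\mathbb R^k$.

**(A2)** $K$ is integrable and of bounded variation, and $\int K=1$.

**(A3)** $h\to0$ and $nh^k/\ln n\to\infty$.

**Remark 1.** *These assumptions follow from those of [6].*

- *There, $f_\theta(\pi_\theta z)$ is uniformly continuous in $(\theta,z)$. Taking $x=ua/|a|^2$ and $y=vb/|b|^2$ gives (A1), because $|a|$ and $|b|$ are bounded away from zero on $\Theta$.*
- *(A2) is the bounded variation hypothesis of [6], together with the normalization of a density kernel.*
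- *The hypothesis $\sum_ne^{-\gamma nh_n^4}<\infty$ forces $nh^4\to\infty$. Since $h\to0$, eventually $nh^k\ge nh^2\ge\sqrt n$, which gives (A3).*

*The particular bandwidths used in [6] are $1.06\,n^{-1/5}s_j$ and $n^{-1/6}s_j$, where $s_1,s_2$ are the sample standard deviations of $U,V$. They are covered as well, because $s_1=s_2=1$ on $\widehat\Theta_n$.*

## 3. Consistency

To accommodate both $\Theta$ and $\widehat\Theta_n$, we work on the compact set
$$C=\{(sa,tb):(a,b)\in\Theta,\ s,t\in[1/2,2]\}.$$
The densities indexed by $C$ are rescalings, by bounded factors, of those indexed by $\Theta$. Hence (A1) gives
$$\omega(\delta):=\sup\{|f_\theta(w)-f_\theta(w')|:\theta\in C,\ |w-w'|\le\delta\}\longrightarrow0\qquad(\delta\to0).$$

We need two short lemmas.

**Lemma 1.** *Let $c>0$ and $0<B_n=o(n/\ln n)$. For all large $n$, let $\mathcal G_n$ be a non-random family of at most $n^c$ measurable functions, each satisfying $|g|\le B_n$ and $P|g|\le c$. Then $\max_{g\in\mathcal G_n}|P_ng-Pg|\to0$ almost surely.*

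**Proof.** Fix $0<\varepsilon\le2c$ and let $\lambda=\varepsilon/(2cB_n)$, so that $|\lambda g|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$ and $Pg^2\le cB_n$, we have $Pe^{\pm\lambda g}\le\exp(\pm\lambda Pg+\lambda^2cB_n)$. By independence and Markov's inequality,
$$\Pr(|P_ng-Pg|>\varepsilon)\le2e^{-n\lambda\varepsilon+n\lambda^2cB_n}=2e^{-n\varepsilon^2/(4cB_n)}\le2n^{-c-2}$$
for large $n$. Sum over $\mathcal G_n$ and apply the Borel–Cantelli lemma. □

**Lemma 2.** *Under (A1), the function $(\theta,w)\mapsto f_\theta(w)$ is bounded and continuous on $C\times\mathbb R^k$.*

**Proof.** Let $\rho$ be a continuous probability density supported in $\{|t|\le\delta\}$. The function $E[\rho(w-\pi_\theta Z)]$ is bounded, and it is continuous in $(\theta,w)$ by dominated convergence. It equals $\int\rho(t)f_\theta(w-t)\,dt$, which is within $\omega(\delta)$ of $f_\theta(w)$. So $f_\theta(w)$ is a uniform limit of bounded continuous functions. □

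The next result contains Proposition 3 of [6].

**Proposition 1.** *Assume (A1)–(A3) and let $\tau>0$. Let $\widehat\theta_n=(\widehat a_n,\widehat b_n)\in\widehat\Theta_n$ maximize $\widehat d^{\,n}_\tau$ over $\widehat\Theta_n$, exactly or up to an error that tends to zero almost surely. Then the set $M$ of maximizers of $d_\tau$ over $\Theta$ is non-empty, and*
$$\operatorname{dist}(\widehat\theta_n,M)\xrightarrow[n\to\infty]{a.s.}0.$$
*In particular, if the maximizer $(a^*,b^*)$ is unique up to signs, then, with the signs suitably chosen, $(\widehat a_n,\widehat b_n)\to(a^*,b^*)$ almost surely, and hence in probability.*

**Proof.** *Step 1: A finite family.* Choose non-random $n^{-2}$-nets $C_n\subset C$ and $D_n\subset\{w\in\mathbb R^k:|w|\le n\}$, with $O(n^{2(p+q)})$ and $O(n^{3k})$ points, respectively. Denote by $\theta'$ and $w'$ net points nearest to $\theta$ and $w$.

To bound the effect of rounding on the kernel, put $r=2/(nh)$, which tends to zero by (A3). Let $T(t)$ be the variation of $K$ on $(-\infty,t]$, and let $\Delta(t)=T(t+r)-T(t-r)$. Then $|K(s)-K(t)|\le\Delta(t)$ for $|s-t|\le r$, and $\int\Delta\le2rT(\infty)$. Expanding the product that defines $G$ gives
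$$|G(s)-G(t)|\le R(t):=\prod_{j=1}^k\big(|K(t_j)|+\Delta(t_j)\big)-\prod_{j=1}^k|K(t_j)|\qquad\text{if }|s-t|\le r.\tag{3}$$
The function $R$ is bounded uniformly in $n$, and $\int R=(\int|K|+\int\Delta)^k-(\int|K|)^k\to0$.

Let $\mathcal G_n$ consist of $G_{\theta,w}$ and $R_{\theta,w}$, for the three projections, together with $g^1_\theta,\ldots,g^4_\theta$, where $\theta\in C_n$ and $w\in D_n$. By (1) and Lemma 2, $P|g|$ is uniformly bounded over these functions. By (A3), Lemma 1 applies, with $B_n$ a constant multiple of the largest of the three values of $h^{-k}$.

Fix a sample sequence for which the conclusion of Lemma 1 holds and the first and second sample moments converge to their expectations. Almost every sequence qualifies, and *the rest of the proof is deterministic*. The sample covariances converge, and $\max_{i\le n}|Z_i|^2\le\sum_{i\le n}|Z_i|^2=O(n)$. So, for large $n$, we have $\widehat\Theta_n\subset C$, and $|Z_i|\le n$ and $|\pi_\theta Z_i|\le n$ for all $i\le n$ and $\theta\in C$.

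*Step 2: Rounding.* Write $A\approx B$ if $A-B\to0$ uniformly in $\theta\in C$, $|w|\le n$ and $i\le n$. Rounding $(\theta,w)$ moves $(w-\pi_\theta Z_i)/h$ by at most $(n^{-2}+n^{-1})/h\le r$. Therefore, by (3), Step 1 and (1),
$$|\widehat f_\theta(w)-\widehat f_{\theta'}(w')|\le P_nR_{\theta',w'}\approx PR_{\theta',w'}\approx0,$$
$$\widehat f_{\theta'}(w')=P_nG_{\theta',w'}\approx PG_{\theta',w'}\approx f_{\theta'}(w').$$
The error in the last relation is at most $\int|G(t)|\,\omega(h|t|)\,dt$. This tends to zero by dominated convergence, since $\omega$ is bounded by Lemma 2.

Now take $w=\pi_\theta Z_i$. Then $|w'-\pi_{\theta'}Z_i|\le2/n$ and $\omega(2/n)\to0$, so
$$\widehat\varphi_\theta(Z_i)\approx\varphi_{\theta'}(Z_i).\tag{4}$$
The right side is bounded, and powers and products are uniformly continuous on bounded sets. Thus $\widehat g_\theta(Z_i)\approx g_{\theta'}(Z_i)$ for each of the four functions $g$. Moreover, $\theta\mapsto Pg_\theta$ is continuous on the compact set $C$, by Lemma 2 and dominated convergence. Averaging over $i$, and then using Step 1 and this continuity, we get
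$$P_n\widehat g_\theta\approx P_ng_{\theta'}\approx Pg_{\theta'}\approx Pg_\theta.\tag{5}$$

A random vector almost surely avoids the zero set of its own density, so $g_\theta(Z)>0$ almost surely. Hence $Pg_\theta$ is positive, and by compactness it is bounded away from zero on $C$. We may therefore take logarithms in (5). By (2), $d_\tau$ is continuous on $C$, the estimator $\widehat d^{\,n}_\tau$ is well defined on $C$ for large $n$, and
$$\sup_{\theta\in C}|\widehat d^{\,n}_\tau(\theta)-d_\tau(\theta)|\longrightarrow0.\tag{6}$$

*Step 3: The maximizers.* By continuity, $M$ contains a point $\theta^*$. Rescale its two components by positive factors to obtain $\theta_n^*\in\widehat\Theta_n$. Then $\theta_n^*\to\theta^*$, and (6) gives
$$d_\tau(\widehat\theta_n)\ge\widehat d^{\,n}_\tau(\widehat\theta_n)-o(1)\ge\widehat d^{\,n}_\tau(\theta^*_n)-o(1)\ge d_\tau(\theta^*)-o(1).$$
Every limit point of $\widehat\theta_n$ lies in $\Theta$, because the sample covariances converge. By the last display, it lies in $M$. Since $C$ is compact, $\operatorname{dist}(\widehat\theta_n,M)\to0$. □

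**Remark 2.** *Since $d_\tau(\pm a,\pm b)=d_\tau(a,b)$, the uniqueness assumed in [6] must be understood up to signs or under a sign convention. Suppose that both maximizations are restricted by a closed convention, such as non-negative first coordinates of $a$ and $b$, under which $\theta^*$ is unique. Then $\theta^*_n$ and all limit points of $\widehat\theta_n$ obey the convention, and Step 3 gives $\widehat\theta_n\to\theta^*$ directly.*

## 4. The Kullback–Leibler Case

The estimator and the proof in Section 3 of [6] concern $\tau>0$. At $\tau=0$, the criterion is that of ICCA,
$$d_0(\theta)=P\ln\varphi_\theta^{UV}-P\ln\varphi_\theta^U-P\ln\varphi_\theta^V,$$
and $\widehat d^{\,n}_0$ is obtained by replacing $P,\varphi$ with $P_n,\widehat\varphi$. The logarithms are now inside the averages, so small densities need attention. A counting argument deals with them for a class of kernels that includes the Gaussian one.

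**Proposition 2.** *Assume (A1)–(A3). Suppose that $K\ge0$, and that $K\ge\kappa$ on $[-\eta,\eta]$ for some $\kappa,\eta>0$. Then the conclusions of Proposition 1 also hold for $\tau=0$.*

**Proof.** For $\varepsilon\in\{1,1/2,1/3,\ldots\}$, let $\ell_\varepsilon(t)=\ln\max(t,\varepsilon)$. For each such $\varepsilon$, apply Lemma 1 also to the functions $\ell_\varepsilon(\varphi_\theta)$, $\theta\in C_n$. The passage from (4) to (5) shows that, almost surely, $P_n\ell_\varepsilon(\widehat\varphi_\theta)$ converges uniformly on $C$ to the continuous function $P\ell_\varepsilon(\varphi_\theta)$.

For $s,t>0$, the inequality of arithmetic and geometric means gives
$$0\le\ell_\varepsilon(t)-\ln t\le4(\varepsilon/t)^{1/4}\le\varepsilon^{1/4}\,(3s+s^{-3}/t).\tag{7}$$
Take $s=1+|\pi_\theta z|$. Then $Ps$ and $P_ns$ are bounded uniformly in $\theta\in C$ and $n$. Since $k\le2$,
$$P(s^{-3}/\varphi_\theta)\le I:=\int_{\mathbb R^k}(1+|w|)^{-3}dw<\infty.$$

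For the empirical counterpart, partition $\mathbb R^k$ into cubes $Q$ of side $\eta h$. If a cube contains $N$ of the points $\pi_\theta Z_i$, then $\widehat f_\theta\ge\kappa^kN/(nh^k)$ at each of them. Hence, once the cubes have diameter at most one,
$$P_n(s^{-3}/\widehat\varphi_\theta)\le\kappa^{-k}h^k\sum_Q\sup_{w\in Q}(1+|w|)^{-3}\le8(\kappa\eta)^{-k}I.$$

By (7), replacing $\ell_\varepsilon$ with $\ln$ changes both averages by $O(\varepsilon^{1/4})$, uniformly in $\theta\in C$ and large $n$. Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $d_0$ is finite and continuous on $C$, and that (6) holds for $\tau=0$. Step 3 applies unchanged. □

## 5. Conclusions

Under (A1)–(A3), the consistency of the first pair of RPCCA vectors for $\tau>0$ reduces to the simultaneous convergence of polynomially many sample averages. No uniform convergence theorem is quoted, and no trimming is needed. The argument gives almost sure convergence under a weaker bandwidth condition than that of [6], and it allows several maximizers. For non-negative kernels bounded away from zero near the origin, it also covers ICCA.

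## Abbreviations

| | |
|---|---|
| CCA | Canonical Correlation Analysis |
| ICCA | Informational Canonical Correlation Analysis |
| RP | Rényi's Pseudodistance |
| RPCCA | Rényi's Pseudodistance Canonical Correlation Analysis |
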